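\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Accuracy of Network Filtering via Two Union Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network filtering locates external perturbations in a system of
interacting units, after learning the interactions by Lasso
regression. Its analysis by Yang and Kolaczyk rests on an error bound
that holds for all of the regressions at once. We give a short,
self-contained proof of this bound. It combines the optimality
conditions of the Lasso with two union bounds over explicit finite
sets, and needs only normal and chi-square tail estimates. The
constants are explicit, and the regularization parameter may be
arbitrarily small. We also show how the constant in the bound depends
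on the scale of the data, and that this dependence cannot be dropped.
\end{abstract}

\section{Introduction}

When one unit of a network is perturbed, its neighbors respond too,
and the source of the perturbation is obscured. Cosgrove {\it et
al.}~\cite{CZGK}, working with gene expression data, proposed to
recover the source by `network filtering'. The interactions are
learned from unperturbed data by sparse regression, and their effect
is then subtracted from new measurements. The first step is the
delicate one, since the number $p$ of units far exceeds the number
$n$ of observations.

The main theorem of Yang and Kolaczyk~\cite[Thm.~1]{YK} bounds the
error made in this step. Their proof verifies a restricted isometry
condition, using concentration of singular values, and invokes a
stability theorem of Zhu~\cite{Zhu}. It then goes inside Zhu's
argument to control the constant.

In this paper we prove the theorem from first principles. The main
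observation concerns the Lasso residual. In a Gaussian design with
many columns, every vector, and so in particular the residual, is
noticeably correlated with some column. When this fact is inserted in
the optimality conditions, the regularization parameter cancels, and
what remains is a bound on the $\ell_1$ norm of the error. A second
property of the design converts this into an $\ell_2$ bound. Each
property follows from a union bound. We use no isometry constants,
singular value estimates, comparison inequalities or empirical
process theory.

Section~\ref{sec:model} describes the model. Section~\ref{sec:main}
states the theorem, relates it to earlier work, and unpacks its
hypotheses. Section~\ref{sec:single} states the three lemmas from
which it follows. Section~\ref{sec:limits} shows that two stronger
readings of the theorem are false, and Section~\ref{sec:disc}
contains some discussion. The proofs are in the appendices.

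\section{Network Estimation: Model and Estimator}
\label{sec:model}

Let $B$ be a symmetric $p\times p$ matrix with zero diagonal, such
that $I-B$ is positive definite. The {\em training data} are $n$
independent copies of
\begin{equation}
Y\sim N(0,\Sigma),\qquad \Sigma=\sigma^2(I-B)^{-1}.
\label{eq:model}
\end{equation}
Fix a unit $i$. Write $R\in\mathbb{R}^n$ for its measurements, $X$
for the $n\times(p-1)$ matrix of measurements on the other units, and
$\beta$ for the row $B_{i\bullet}$ without its diagonal entry. Then
\begin{equation}
R=X\beta+w,\qquad w\sim N(0,\sigma^2I_n)\ \text{ independent of }X .
\label{eq:reg}
\end{equation}
The estimate $\hat B_{i\bullet}$ has a zero in position $i$, and its
other entries form any Lasso solution~\cite{Tib}
\begin{equation}
\hat\beta\in\arg\min_b\ \|R-Xb\|_2^2+\mu\|b\|_1,\qquad \mu>0 .
\label{eq:lasso}
\end{equation}

The theorem of~\cite{YK} is stated for this estimator. Its proof,
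however, treats (\ref{eq:reg}) as a generic regression and rescales
the design to have columns of length about one, while leaving the
noise unchanged. We cover both versions. With
$\lambda=\lambda_{\min}(\Sigma)$, the {\em normalized system} is
obtained by substituting
\[
\bar X=X/\sqrt{n\lambda}
\]
for $X$ in both (\ref{eq:reg}) and (\ref{eq:lasso}), with the same
$\beta$ and $w$.

Throughout, $p=n^\nu$ for a fixed $\nu>1$, the columns of $X$ are
denoted $X_j$, and
\[
L=\log(p/n)=(\nu-1)\log n,\qquad \tau=\sqrt{L/n}.
\]
As in~\cite{YK}, we take $n$ large. In Theorem~\ref{thm:main} and its
proof, how large depends only on $\nu$.

\section{Accuracy in estimating the rows of $B$}
\label{sec:main}

Let $S\ge1$ be the maximum number of non-zero entries in a row of
$B$, and put $r=S/(p-1)$. Following~\cite{YK}, define
$\zeta_n^\pm=n\bigl(1\pm4\sqrt{(\log_2n)/n}\bigr)$ and
\begin{gather*}
H(x)=-x\log x-(1-x)\log(1-x),\qquad
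f(x)=\sqrt{p/n}\,\bigl(\sqrt x+\sqrt{2H(x)}\bigr),\\
\rho(r)=(1+f(4r))^2+2(1+f(5r))^2-3 .
\end{gather*}

\begin{Theorem}\label{thm:main}
{\it Assume the model (\ref{eq:model}), with $p=n^\nu$ and $n$ large,
and suppose that
\begin{equation}
\frac{\lambda_{\max}(\Sigma)}{\lambda_{\min}(\Sigma)}
\le\left(\frac{1+\sqrt{S/n}}{1-\sqrt{S/n}}\right)^2
\qquad\text{and}\qquad \rho(r)<1 .
\label{eq:hyp}
\end{equation}
Then, with probability at least $1-e^{-n/20}$, the bound
\begin{equation}
\|\hat B_{i\bullet}-B_{i\bullet}\|_2^2\le C\sigma^2\zeta_n^+,
\qquad i=1,\ldots,p,
\label{eq:bound}
\end{equation}
holds simultaneously
\begin{itemize}
\item[(a)] for the training data and all $\mu>0$, with
$C=35^2/(n\sigma^2)$;
\item[(b)] for the normalized system, all $C_0>0$ and all $\mu>0$
such that $\mu^2\le C_0\sigma^2\zeta_n^-/S$, with
$C=(34+576\sqrt{C_0})^2$.
\end{itemize}}
\end{Theorem}
\medskip

\noindent{\em Remark 1:} Part (a) gives Theorem~1 of~\cite{YK} as it
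is stated, without its restriction on $\mu$. The constant there may
depend on $\Sigma$. Ours is at most $35^2/\sigma^2$, and at most
$35^2$ whenever $n\sigma^2\ge1$. Part (b) gives the theorem in the
normalization of its original proof, with a constant free of
$\Sigma$, $\sigma$, $n$ and $\nu$. The factor $(1-\rho(r))^{-2}$
of~\cite{YK} appears in neither part.
\smallskip

\noindent{\em Remark 2:} The `overwhelming probability' of~\cite{YK}
is quantified in its proof by failure probabilities
$2e^{-\varepsilon pH(r)/2}$, for a small $\varepsilon>0$. Ours is
smaller, since $e^{-n/20}\le e^{-3pH(r)}$ by (\ref{eq:sparse}) below.
\smallskip

\noindent{\em Remark 3:} The statement in~\cite{YK} places no lower
bound on $\mu$, although its constant is evaluated only at the top of
the permitted range. Small $\mu$ is what keeps the familiar short
analysis of the Lasso~\cite{BRT} from proving the theorem, because
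that analysis needs $\mu$ to dominate $\|X'w\|_\infty$. The recent
sharp rates of Lecu\'e and Shang~\cite{LS} also assume a lower bound
on $\mu$, as well as a diagonal covariance. Here a single event serves
for all $\mu$, so $\mu$ may be chosen from the data.
\smallskip

\noindent{\em Remark 4:} The closest earlier result that we know is
due to Chinot, L\"offler and van de Geer~\cite[Thms.~2.2
and~3.2]{CLG}, who build on Wojtaszczyk's analysis of basis
pursuit~\cite{Woj}. For one Gaussian regression and every $\mu>0$,
they obtain a bound of the same form as (\ref{eq:single}) below. It
carries an additional factor involving the $\ell_1$ operator norm of
the inverse square root of the covariance. Their proof uses the
small-ball method, a local Rademacher complexity, two conditions on
the subdifferential, and an estimate for the minimum-norm interpolant
of the noise. Thus the form of the bound is known, and our
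contribution is the elementary route to it. Theorem~\ref{thm:main} is
proved in Appendix~\ref{app:main}.
\medskip

We next record all that will be needed from the two conditions in
(\ref{eq:hyp}).

\subsection{The sparsity condition}

Let $f_*=\min\{f(4r),f(5r)\}$. From $\rho(r)<1$ we get
$3(1+f_*)^2<4$, so $f_*<1/6$. We also get $f(5r)<1$, so $5r<n/p$.
Hence, for $x\in\{4r,5r\}$,
\[
f(x)^2\ge\frac{2p}{n}H(x)\ge\frac{2p}{n}\,x\log\frac1x
\ge\frac{8SL}{n}.
\]
Since $H$ increases on $[0,1/2]$, it follows that
\begin{equation}
\tau\sqrt{8S}<1/6\qquad\text{and}\qquad pH(r)<n/72 .
\label{eq:sparse}
\end{equation}

\subsection{The eigenvalue condition}

By (\ref{eq:sparse}), $S/n<1/(288L)\to0$. The eigenvalue ratio in
(\ref{eq:hyp}) is therefore at most $10/9$ for large $n$. The
eigenvalues of $I-B$ have the same ratio and average to one, so they
lie in $[9/10,10/9]$. A row of $B$ has length at most the operator
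norm of $B$. Thus
\begin{equation}
\lambda_{\max}(\Sigma)\le\tfrac{10}{9}\lambda
\qquad\text{and}\qquad \|B_{i\bullet}\|_2\le\tfrac19 .
\label{eq:eig}
\end{equation}

\section{Accuracy of a single regression}
\label{sec:single}

We use two properties of an $n\times(p-1)$ matrix $X$:
\begin{align}
\tau\|u\|_2&\le\|X'u\|_\infty
 &&\text{for all }u\in\mathbb{R}^n, \label{eq:Q}\\
\tfrac12\|h\|_2&\le\|Xh\|_2+\sqrt8\,\tau\|h\|_1
 &&\text{for all }h\in\mathbb{R}^{p-1}. \label{eq:RE}
\end{align}

\begin{lemma}\label{lem:det}
{\it Let $X$ satisfy (\ref{eq:Q}) and (\ref{eq:RE}). Let $\beta$ be
any vector with at most $s$ non-zero entries, where $s\ge0$ and
$\tau\sqrt{8s}\le1/6$. Then, for all $R\in\mathbb{R}^n$ and $\mu>0$,
every solution of (\ref{eq:lasso}) satisfies
\begin{equation}
\|\hat\beta-\beta\|_2\le24\,\|R-X\beta\|_2+576\,\mu\sqrt s .
\label{eq:single}
\end{equation}}
\end{lemma}

In the next two lemmas, $n$ is large and $X$ has independent
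$N(0,\Gamma)$ rows, where the eigenvalues of $n\Gamma$ lie in
$[1,10/9]$.
\medskip

\begin{lemma}\label{lem:Q}
{\it Property (\ref{eq:Q}) fails with probability at most $e^{-n}$.}
\end{lemma}
\smallskip

\begin{lemma}\label{lem:RE}
{\it Property (\ref{eq:RE}) fails with probability at most
$e^{-n/15}$.}
\end{lemma}
\medskip

\noindent{\em Remark 5:} Property (\ref{eq:Q}) is the dual form of
the quotient property of~\cite{Woj}. For independent Gaussian columns
it goes back to Gluskin~\cite{Glu}; see Mendelson~\cite{Men} for its
history and a proof by nets. We instead enumerate the possible
vertices of a polytope. This is the polar form of the classical way of
counting facets of random polytopes (e.g.,~\cite{BLR}). It involves no
approximation, and it handles correlated columns at no extra cost.
\smallskip

\noindent{\em Remark 6:} Inequalities like (\ref{eq:RE}) were derived
by Raskutti, Wainwright and Yu~\cite{RWY} from Gordon's comparison
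inequality. We use Maurey's sampling argument, in the form given by
Oliveira~\cite[Lemma~5.1]{Oli} and by Lecu\'e and
Mendelson~\cite{LM}. Those authors first establish a lower bound over
all sparse vectors. We skip that step: the sampling produces only
finitely many integer vectors, and these can be checked one at a
time.

\section{Limits of the error bound}
\label{sec:limits}

The remarks following the theorem in~\cite{YK} suggest two stronger
statements about the training data. One is that $C$ stays bounded when
$\sigma^2=n^{-\omega}$ with $\omega>1$. The other is that the failure
probability is exponentially small in $p$ itself, rather than in
$pH(r)$. Neither is true in general.
\medskip

\begin{proposition}\label{prop:limits}
{\it Fix $\nu>1$ and $C_0>0$. For all large $n$ there is a matrix $B$
satisfying (\ref{eq:hyp}) for which the Lasso on the training data
behaves as follows.
\begin{itemize}
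\item[(i)] If $n\sigma^2\le1$ and $\mu^2=C_0\sigma^2\zeta_n^-/S$,
then $\|\hat B_{1\bullet}-B_{1\bullet}\|_2^2\ge1/(2\log^2n)$ with
probability tending to one.
\item[(ii)] If $\sigma=\mu=1$ and $C$ is fixed, then (\ref{eq:bound})
fails with probability at least $e^{-O(n^3)}$.
\end{itemize}}
\end{proposition}
\medskip

The proof is in Appendix~\ref{app:limits}, and is not needed for
Theorem~\ref{thm:main}. By (i), the factor $1/(n\sigma^2)$ in part (a)
is necessary, up to logarithms, when $n\sigma^2\le1$. The rate
$O(n^{-(\omega-1)})$ of~\cite[Remark~1]{YK} thus fails for the
training data, although by part (b) it holds for the normalized
system. By (ii), no failure probability $e^{-cp}$ with fixed $c>0$ is
possible when $\nu>3$.

\section{Discussion}
\label{sec:disc}

The error bound behind network filtering follows from the two
inequalities (\ref{eq:Q}) and (\ref{eq:RE}). The first bounds the
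$\ell_1$ norm of the error at the price of a factor $1/\tau$, and the
second returns a factor $\tau$. This is why no logarithm survives in
(\ref{eq:single}).

For the training data, the theorem is a statement of stability: the
error stays bounded however $\mu$ is chosen. It does not assert
consistency, because reducing $\sigma$ shrinks the design along with
the noise. When the noise can be reduced separately, as in the
normalized system, the error vanishes with it.

\appendices

\section{Proof of Theorem 1}
\label{app:main}

Chernoff's bound $\exp\{-n(a-1-\log a)/2\}$ for the tail of
$\chi_n^2$ beyond $an$ gives
\begin{equation}
P(\chi_n^2\le n/4)\le e^{-0.318\,n},\qquad
P(\chi_n^2\ge9n/5)\le e^{-n/10}.
\label{eq:chi}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:det}}

Put $h=\hat\beta-\beta$, $u=R-X\hat\beta$ and $m=\|X'u\|_\infty$. Let
$T$ be the support of $\beta$, and let $D=\|h_{T^c}\|_1-\|h_T\|_1$.
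Optimality means that $2X'u/\mu$ is a subgradient of $\|\cdot\|_1$ at
$\hat\beta$. Hence $m\le\mu/2$, with equality unless $\hat\beta=0$,
and $u'X\hat\beta=m\|\hat\beta\|_1$. Therefore
\begin{equation}
u'Xh\ \ge\ m\bigl(\|\hat\beta\|_1-\|\beta\|_1\bigr)\ \ge\ mD .
\label{eq:kkt}
\end{equation}
By (\ref{eq:Q}), $\|u\|_2\le m/\tau$, so the left side is at most
$m\|Xh\|_2/\tau$. Cancelling $m$ gives $\tau D\le\|Xh\|_2$. (If $m=0$,
then $\hat\beta=0$ and $D\le0$, so this still holds.) Since
$\|h\|_1=D+2\|h_T\|_1\le D+2\sqrt s\,\|h\|_2$, property (\ref{eq:RE})
yields
\[
\tfrac12\|h\|_2\le(1+\sqrt8)\|Xh\|_2+2\tau\sqrt{8s}\,\|h\|_2
\le4\|Xh\|_2+\tfrac13\|h\|_2 .
\]
Thus $\|h\|_2\le24\|Xh\|_2$. Now $R-X\beta=u+Xh$ and
$D\ge-\sqrt s\,\|h\|_2$, so a second use of (\ref{eq:kkt}) gives
\[
\|R-X\beta\|_2^2\ \ge\ \|Xh\|_2^2+2mD\ \ge\
\frac{\|h\|_2^2}{576}-\mu\sqrt s\,\|h\|_2 .
\]
This implies (\ref{eq:single}), because $x^2\le a^2+bx$ with
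$a,b\ge0$ forces $x\le a+b$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:Q}}

Almost surely any $n$ columns of $X$ are linearly independent, and
$K=\{u:\|X'u\|_\infty\le1\}$ is a bounded polytope. If (\ref{eq:Q})
fails, then $K$ has a point, and hence a vertex, of length greater
than $1/\tau$. Every vertex is the solution $u$ of a system
\[
X_j'u=\epsilon_j\quad(j\in J),\qquad |J|=n,\quad\epsilon_j=\pm1 .
\]
There are at most $2^n\binom pn\le(2ep/n)^n\le e^{n(L+2)}$ such
systems.

Fix one of them and condition on the columns in $J$, which determine
$u$. Suppose that $\|u\|_2>1/\tau$, and reveal the other columns one
at a time. Given those already seen, $X_j$ is Gaussian with covariance
$vI_n$. Here $v\ge1/n$, because $v$ is a residual variance $a'\Gamma
a$ with $a_j=1$. So $X_j'u$ is conditionally normal, with variance at
least $1/(n\tau^2)=1/L$. Whatever its mean, it falls outside $[-1,1]$
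with probability at least
\[
P\bigl(|N(0,1)|>\sqrt L\bigr)\ge
(2\pi)^{-1/2}e^{-(\sqrt L+1)^2/2}\ge e^{-2L/3}
\]
for large $L$. There are $p-1-n\ge ne^L/2$ columns to reveal, so
$u\in K$ with conditional probability at most $\exp(-ne^{L/3}/2)$.
Summing over the systems bounds the failure probability by
$\exp\{n(L+2-e^{L/3}/2)\}$, which is at most $e^{-n}$ for large $L$.
\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:RE}}

Let $k=1+\lceil n/(4L)\rceil$, and let $V$ be the set of sums of $k$
signed coordinate vectors of $\mathbb{R}^{p-1}$, with repetition
allowed. Counting multisets,
\[
|V|\le\binom{2p+k}{k}\le\Bigl(\frac{3ep}{k}\Bigr)^k
\le\bigl(12eL\,e^L\bigr)^k=e^{(1/4+o(1))n}.
\]
Consider the quadratic form $Q(v)=\|Xv\|_2^2-\frac14\|v\|_2^2$. For
fixed $v$, the variable $\|Xv\|_2^2$ is distributed as
$(v'\Gamma v)\chi_n^2$. So by (\ref{eq:chi}),
\[
Q(v)\ge0\ \text{ for all }v\in V,\qquad
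\|X_j\|_2^2\le2\ \text{ for all }j,
\]
except with probability at most
$|V|e^{-0.318n}+pe^{-n/10}\le e^{-n/15}$.

Fix such an $X$, and let $\|h\|_1=1$. Draw $\xi_1,\ldots,\xi_k$
independently, each equal to $\operatorname{sign}(h_j)$ times the
$j$th coordinate vector with probability $|h_j|$. They have mean $h$,
and their sum lies in $V$. Hence
\[
0\le E\,Q(\xi_1+\cdots+\xi_k)=k(k-1)Q(h)+k\,E\,Q(\xi_1)
\le k(k-1)Q(h)+2k .
\]
Thus $Q(h)\ge-2/(k-1)\ge-8\tau^2$. By homogeneity,
$\frac14\|h\|_2^2\le\|Xh\|_2^2+8\tau^2\|h\|_1^2$ for all $h$, and
(\ref{eq:RE}) follows on taking square roots. \hfill$\blacksquare$

\subsection{Conclusion of the proof}

For each unit $i$, the rows of $X$ have as covariance a principal
submatrix of $\Sigma$. By (\ref{eq:eig}), Lemmas~\ref{lem:Q}
and~\ref{lem:RE} therefore apply to $\bar X$. Together with
(\ref{eq:chi}), they show that outside an event of probability at most
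\[
p\,\bigl(e^{-n}+e^{-n/15}+2e^{-n/10}\bigr)\le e^{-n/20},
\]
the following hold for every $i$: the matrix $\bar X$ satisfies
(\ref{eq:Q}) and (\ref{eq:RE}), the training response satisfies
$\|R\|_2^2\le2n\lambda$, and $\|w\|_2^2\le2n\sigma^2$.

For part (a), divide the objective in (\ref{eq:lasso}) by $n\lambda$.
This exhibits $\hat\beta$ as a Lasso solution with design $\bar X$ and
response $R/\sqrt{n\lambda}$. Lemma~\ref{lem:det}, with $s=0$ and the
zero vector in place of $\beta$, gives
$\|\hat\beta\|_2\le24\sqrt2<34$. By (\ref{eq:eig}),
$\|\hat B_{i\bullet}-B_{i\bullet}\|_2\le35$.

For part (b), (\ref{eq:sparse}) allows us to take $s=S$ in
Lemma~\ref{lem:det}. As $\zeta_n^-\le n$, we obtain
\[
\|\hat B_{i\bullet}-B_{i\bullet}\|_2\le24\|w\|_2+576\,\mu\sqrt S
\le\bigl(34+576\sqrt{C_0}\bigr)\,\sigma\sqrt n .
\]
In both cases (\ref{eq:bound}) follows from $n\le\zeta_n^+$.
\hfill$\blacksquare$

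\section{Proof of Proposition 1}
\label{app:limits}

Let $S$ be the largest power of two not exceeding $n/\log^2n$. Let $A$
be an $S\times S$ Hadamard matrix, so that its entries are $\pm1$ and
$AA'=SI$. Take $B$ to be zero apart from the leading block
\[
\frac1{\sqrt n}\begin{pmatrix}0&A\\A'&0\end{pmatrix}.
\]
The eigenvalues of $B$ are $0$ and $\pm\sqrt{S/n}$. Also, $f(4r)^2$
and $f(5r)^2$ are $O(S\log p/n)=o(1)$, so $\rho(r)\to0$. Hence
(\ref{eq:hyp}) holds for large $n$. We consider the regression for
unit $1$.

(i) The matrix $\Sigma$ equals $\sigma^2(I+B)/(1-S/n)$ on the leading
block and $\sigma^2I$ on the remaining coordinates. Given $R$, its
inner product with the column of unit $j$ is thus normal, with mean
$B_{1j}\|R\|_2^2$ and variance at most $2\sigma^2\|R\|_2^2$. By
(\ref{eq:chi}) and a union bound, with probability tending to one we
have $\|R\|_2^2\le2n\sigma^2$ and
\[
\|X'R\|_\infty\le2\sigma^2\sqrt n\,\bigl(1+2\sqrt{\log p}\bigr)
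=O\bigl(\sigma\sqrt{\log n}\bigr).
\]
Since $\mu\ge\sigma\sqrt{C_0/2}\,\log n$ for large $n$, this gives
$\mu>2\|X'R\|_\infty$. The objective in (\ref{eq:lasso}) at $b$
exceeds its value at $0$ by at least
$(\mu-2\|X'R\|_\infty)\|b\|_1$. So $\hat\beta=0$, and the squared
error is $S/n\ge1/(2\log^2n)$.

(ii) Here $9/10\le\lambda\le1$, and $\mu=1$ satisfies
$\mu^2\le C_0\sigma^2\zeta_n^-/S$ for large $n$. Let
$\gamma=(n,0,\ldots,0)'$. With probability at least $1/2$, the matrix
$\bar X$ satisfies (\ref{eq:Q}) and (\ref{eq:RE}), and
$\|X(\gamma-\beta)\|_2\le2n^{3/2}$. Fix such an $X$. If
$\|R-X\gamma\|_2\le1$, then Lemma~\ref{lem:det}, applied to $\gamma$
after rescaling as in part (a), gives
\[
\|\hat\beta-\gamma\|_2\le\frac{24}{\sqrt{n\lambda}}
+\frac{576}{n\lambda}\le1 .
\]
Then $\|\hat\beta-\beta\|_2\ge n-2$, which violates (\ref{eq:bound})
for large $n$. Given $X$, the vector $R$ is $N(X\beta,I_n)$. Its
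density is at least $e^{-O(n^3)}$ on the unit ball about $X\gamma$,
and this ball has volume at least $n^{-n/2}$. The claim follows.
\hfill$\blacksquare$

\end{document}
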